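# A SHORT PROOF FOR RATE–DISTORTION DICTIONARY SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing $k$ codecs from a rate–distortion frontier becomes a shortest-path problem once each request is tied to its nearest frontier point. A recent paper proves that this anchor-routed surrogate can be minimized exactly in $O(M^2(N+k))$ time, and certifies the minimizer against the true loss, both on the sample and on the population. We give a shorter proof under the same hypotheses. The certificate follows from one chain of distances, exactness on affine frontiers follows from the convexity of a disc, and the population bound needs one tail event per dictionary. The same geometry also sharpens the certificate and shows that the solver is always a 2-approximation.

## 1 INTRODUCTION

A system has trained $M$ codecs and can store only $k$ of them. Each codec is a point on a rate–distortion frontier. Each of $N$ requests is a point in the same plane, and pays its squared distance to the closest stored codec. The authors of (1) make the choice tractable by *anchoring* every request at its closest point on the whole frontier, and letting it use only the stored codecs that flank that anchor.

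Their main result is that a dynamic program minimizes this surrogate exactly (their Theorem 2), with a guarantee on the true loss of its output (their Theorem 8 and Corollaries 1 and 5). They also show that the surrogate is exact on a straight frontier (their Theorem 7). We prove all of these statements, collected below as Theorem 1.

**The idea: compare with the whole frontier.** No dictionary beats storing every codec. Conversely, the spacing constraint places a stored codec close to every anchor. The true and surrogate losses of *all* feasible dictionaries therefore lie in one interval, whose length is the certificate.

**Contributions.**

1. **One routing formula.** Giving the two frontier endpoints infinite cost removes the first, middle and last segment cases that run through the definitions and proofs of (1).
2. **Shorter geometry.** The a priori regret bound needs no property of the solver. The affine case needs no projection and no analysis of ties.
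3. **Less probability.** The population bound needs neither a population surrogate nor concentration of the surrogate, and its logarithmic term improves.
4. **A sharper certificate.** As a by-product, the quadratic term of the certificate can be dropped, and the output is within a factor of two of optimal.

**Related Work** The only earlier proof we know is that of (1). We keep its algorithm, its use of monotonicity and the triangle inequality, and its comparison of minimizers in equation 6. The recurrence is Bellman's (2), and expanding it as a min-plus product is standard. On a line, a client is best served by one of the two facilities that flank it. This classical observation underlies the dynamic programs of Hassin and Tamir (3), and our affine argument is a form of it. Related programs handle clients off the line (4) and general unimodal costs (5). Dupin, Nielsen and Talbi (6) use monotonicity of distances along a planar Pareto front to cluster points that lie on the front. Our statistical step is the usual finite-class argument, with the tail bounds of Hoeffding (7) and of Maurer and Pontil (8). These two bounds, which (1) also uses, are the only results we take without proof.

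## 2 THE FRONTIER AND THE TWO LOSSES

The matching metric of (1) is Euclidean after a positive rescaling of each axis, and we work in the rescaled coordinates. The *frontier* is a sequence $P_0,\dots,P_{M-1}\in\mathbb R^2$ with increasing first coordinate and decreasing second coordinate. Let $\mathrm{Box}(i,j)$ be the axis-parallel rectangle with opposite corners $P_i,P_j$. Its diameter is $\|P_i-P_j\|$, and monotonicity gives

$$P_m\in \mathrm{Box}(i,j)\quad\text{whenever } m \text{ lies between } i \text{ and } j. \tag{1}$$

Throughout, "between" allows equality.

**Dictionaries.** Fix $1\le k\le M-2$. A *dictionary* is a set $\mathcal D=\{i_1,\dots,i_k\}$ of indices with

$$0=i_0<i_1<\dots<i_k<i_{k+1}=M-1.$$

The indices $0$ and $M-1$ are *guards* and are never deployed. The pairs $(i_\ell,i_{\ell+1})$, $0\le\ell\le k$, are the *segments* of $\mathcal D$. A dictionary is *feasible* if each segment $(i,j)$ meets the spacing constraint $\delta_{\min}\le\|P_i-P_j\|\le\delta_{\max}$. We write $\delta=\delta_{\max}$ and assume that the class $\mathcal H_k$ of feasible dictionaries is nonempty.

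**Requests and anchors.** Requests $Q_1,\dots,Q_N\in\mathbb R^2$ carry weights $w_n\ge0$ that sum to one. The *anchor* $a(n)$ is the least index minimizing $\|Q_n-P_m\|$ over $0\le m\le M-1$. Put

$$r_n=\|Q_n-P_{a(n)}\|,\qquad \bar r=\sum_n w_nr_n,\qquad L_{\rm full}=\sum_n w_nr_n^2.$$

Let $\mathcal I(i,j)=\{i,\dots,j-1\}$, with $M-1$ added when $j=M-1$. Over the segments of any dictionary, these sets partition $\{0,\dots,M-1\}$. The *segment of request $n$* is the one with $a(n)\in\mathcal I(i,j)$.

**Routing.** Set $d_n(m)=\|Q_n-P_m\|$ for $0<m<M-1$, and set $d_n(0)=d_n(M-1)=\infty$. If request $n$ has segment $(i,j)$, its true and surrogate distances are

$$t_n=\min_{m\in\mathcal D}d_n(m),\qquad s_n=\min\{d_n(i),d_n(j)\}. \tag{2}$$

Let $\rho(n)\in\{i,j\}$ attain $s_n$, with ties going to $i$. Since $k\ge1$, no segment joins the two guards, so $\rho(n)\in\mathcal D$. This is exactly the three-case routing rule of (1, Definition 3). Finally, put $h_n=\|P_{a(n)}-P_{\rho(n)}\|$ and

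$$L_{\rm true}(\mathcal D)=\sum_n w_nt_n^2,\qquad L_{\rm anchor}(\mathcal D)=\sum_n w_ns_n^2,$$

$$\varepsilon_{\rm sur}=\max_{\mathcal D\in\mathcal H_k}\big[L_{\rm anchor}(\mathcal D)-L_{\rm true}(\mathcal D)\big],\qquad \mathrm{Cert}=2\bar r\delta+\delta^2.$$

## 3 THE SURROGATE DYNAMIC PROGRAM

For a pair $i<j$ other than $(0,M-1)$ that meets the spacing constraint, let

$$C[i,j]=\sum_{n:\,a(n)\in\mathcal I(i,j)}w_n\min\{d_n(i),d_n(j)\}^2.$$

For all other pairs let $C[i,j]=\infty$. The solver of (1) starts from $S(0,0)=0$ and $S(m,0)=\infty$ for $m>0$, and computes

$$S(m,\ell)=\min_{0\le m'<m}\big[S(m',\ell-1)+C[m',m]\big], \tag{3}$$

where an empty minimum is $\infty$. Following the minimizing indices back from $(M-1,k+1)$ gives its output $\mathcal D^{\rm DP}$.

**Theorem 1** (Exact optimization and certified near-optimality; from (1))**.**

**(a) Exact solver.** *The output is feasible, is computed in $O(M^2(N+k))$ time, and satisfies*

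$$S(M-1,k+1)=L_{\rm anchor}(\mathcal D^{\rm DP})=\min_{\mathcal H_k}L_{\rm anchor}.$$

**(b) Certificate.** *For every feasible dictionary and every request, $0\le s_n^2-t_n^2\le 2r_nh_n+h_n^2$ and $h_n\le\delta$. Moreover,*

$$L_{\rm true}(\mathcal D^{\rm DP})-\min_{\mathcal H_k}L_{\rm true}\;\le\;\varepsilon_{\rm sur}\;\le\;\mathrm{Cert},$$

*and $\mathrm{Cert}$ is computable in $O(MN)$ time.*

**(c) Affine frontiers.** *If the frontier is collinear, then $s_n=t_n$ for every dictionary and every request, so $\varepsilon_{\rm sur}=0$.*

**(d) Population guarantee.** *Fix the frontier and $\mathcal H_k$, draw the requests i.i.d., and take $w_n=1/N$. Suppose that $\|Q-P_m\|\le B$ almost surely for all $m$, and let $L^{\rm pop}(\mathcal D)=\mathbb E\min_{m\in\mathcal D}\|Q-P_m\|^2$. For $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$L^{\rm pop}(\mathcal D^{\rm DP})\le\min_{\mathcal H_k}L^{\rm pop}+\varepsilon_{\rm sur}+2u,\qquad u=B^2\sqrt{\frac{\log(|\mathcal H_k|/\eta)}{2N}}.$$

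*For $N\ge2$, the same statement holds with*

$$u=\max_{\mathcal D\in\mathcal H_k}\sqrt{\frac{2\widehat V(\mathcal D)\kappa}{N}}+\frac{7B^2\kappa}{3(N-1)},\qquad\kappa=\log\frac{2|\mathcal H_k|}{\eta},$$

*where $\widehat V(\mathcal D)$ is the unbiased sample variance of $t_1^2,\dots,t_N^2$.*

In (1), both logarithms in part (d) are $\log(4|\mathcal H_k|/\eta)$, so the statement above is slightly stronger.

*Proof of (a).* Addition distributes over minima, so substituting equation 3 into itself gives

$$S(M-1,k+1)=\min_{0=i_0<\dots<i_{k+1}=M-1}\ \sum_{\ell=0}^{k}C[i_\ell,i_{\ell+1}],$$

and backtracking returns a minimizing sequence. The sum is infinite for an infeasible dictionary. For a feasible one it equals $L_{\rm anchor}$, because each request has exactly one segment. The work consists of $N$ anchors at $O(M)$ each, $O(M^2)$ entries of $C$ at $O(N)$ each, and $O(Mk)$ entries of $S$ at $O(M)$ each. □

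For comparison, exhaustive search evaluates $\binom{M-2}{k}$ dictionaries at $O(Nk)$ each.

## 4 CERTIFIED NEAR-OPTIMALITY

### 4.1 The Certificate from One Chain

*Proof of (b).* Fix $\mathcal D\in\mathcal H_k$. By equation 1, both $P_{a(n)}$ and $P_{\rho(n)}$ lie in the box of the request's segment, so $h_n\le\delta$. The distances $r_n,t_n,s_n$ are minima over successively smaller sets of frontier points. Together with the triangle inequality, this gives

$$r_n\le t_n\le s_n\le r_n+h_n. \tag{4}$$

Squaring proves the per-request bound. Averaging the squares gives

$$L_{\rm full}\le L_{\rm true}(\mathcal D)\le L_{\rm anchor}(\mathcal D)\le L_{\rm full}+\mathrm{Cert}, \tag{5}$$

so $\varepsilon_{\rm sur}\le\mathrm{Cert}$. By part (a), every $\mathcal D\in\mathcal H_k$ satisfies

$$L_{\rm true}(\mathcal D^{\rm DP})\le L_{\rm anchor}(\mathcal D^{\rm DP})\le L_{\rm anchor}(\mathcal D)\le L_{\rm true}(\mathcal D)+\varepsilon_{\rm sur}. \tag{6}$$

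Computing $\mathrm{Cert}$ requires only the anchors. □

The exact gap identity of (1), $L_{\rm anchor}-L_{\rm true}=\sum_nw_n(s_n^2-t_n^2)$, holds by definition. The bracket on the optimum and the margin over competitors (1, Corollaries 2 and 3) are read off from equation 6, together with the fact that deploying more points cannot raise the true loss.

**Remark 1** (Every feasible dictionary is certified)**.** Equation 5 alone shows that any feasible dictionary has regret at most $\mathrm{Cert}$. Taking expectations in the square of equation 4 likewise bounds its population regret by $2\delta\,\mathbb E r_1+\delta^2$, with no sampling error. Optimality of the solver is needed only for the finer bounds involving $\varepsilon_{\rm sur}$.

### 4.2 Affine Frontiers by Convexity

**Lemma 1** (A deployed end lies in between)**.** *Let request $n$ have segment $(i,j)$, and let $b\in\mathcal D$. Then some $m\in\{i,j\}\cap\mathcal D$ lies between $a(n)$ and $b$.*

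*Proof.* No element of $\mathcal D$ is strictly between $i$ and $j$. Hence $0<b\le i\le a(n)$ or $a(n)\le j\le b<M-1$. Take $m=i$ or $m=j$, respectively. As $i<M-1$ and $j>0$, this $m$ is not a guard. □

*Proof of (c).* Let $b\in\mathcal D$ attain $t_n$, and take $m$ from Lemma 1. The closed disc of radius $t_n$ about $Q_n$ contains $P_{a(n)}$ and $P_b$, so it contains the line segment joining them. On a collinear frontier, $P_m$ lies on that line segment. Thus $t_n\le s_n\le d_n(m)\le t_n$. □

### 4.3 From the Sample to the Population

We use two published bounds. Let $X_1,\dots,X_N\in[0,B^2]$ be i.i.d., with sample mean $\bar X$ and unbiased sample variance $\widehat V$. Let $\alpha\in(0,1)$, and let $Z$ be either $\bar X-\mathbb EX_1$ or its negative. Hoeffding's inequality (7) states that

$$\Pr\left[Z>B^2\sqrt{\frac{\log(1/\alpha)}{2N}}\right]\le\alpha.$$

For $N\ge2$, the empirical Bernstein inequality (8, Theorem 4), applied to $X_n/B^2$ or to $1-X_n/B^2$, states that

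$$\Pr\left[Z>\sqrt{\frac{2\widehat V\log(2/\alpha)}{N}}+\frac{7B^2\log(2/\alpha)}{3(N-1)}\right]\le\alpha.$$

*Proof of (d).* Fix a minimizer $\mathcal D^\circ$ of $L^{\rm pop}$ on $\mathcal H_k$. Apply the chosen tail bound once per dictionary, with $X_n=t_n^2$ and $\alpha=\eta/|\mathcal H_k|$. With probability at least $1-\eta$,

$$L_{\rm true}(\mathcal D^\circ)\le L^{\rm pop}(\mathcal D^\circ)+u\quad\text{and}\quad L^{\rm pop}(\mathcal D)\le L_{\rm true}(\mathcal D)+u\ \text{ for all }\mathcal D\in\mathcal H_k\setminus\{\mathcal D^\circ\}.$$

If $\mathcal D^{\rm DP}=\mathcal D^\circ$, there is nothing to prove. Otherwise, on this event, equation 6 gives

$$L^{\rm pop}(\mathcal D^{\rm DP})\le L_{\rm true}(\mathcal D^{\rm DP})+u\le L_{\rm true}(\mathcal D^\circ)+\varepsilon_{\rm sur}+u\le L^{\rm pop}(\mathcal D^\circ)+\varepsilon_{\rm sur}+2u.\qquad\square$$

This completes the proof of Theorem 1.

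## 5 COMPARISON WITH THE ORIGINAL PROOF

Table 1 lists what each argument uses. The proof in (1) is already elementary. For part (a) the saving is in presentation only, since both proofs express Bellman's principle. In the other parts, case analyses and dependencies are removed.

Table 1: Ingredients of the two proofs. Numbered results in the middle column are those of (1).

| Claim | Original proof | This proof |
|---|---|---|
| Exact solver | Three-case cost; induction with an exchange of subpaths | One cost formula; expansion of the recurrence |
| Regret at most $\mathrm{Cert}$ | Lemma 1 (three cases) and Theorems 3, 4, 5, 6 and 8 | Equation 4, squared and averaged; no use of the solver |
| Affine exactness | Projection, then three cases with guard and tie subcases | Lemma 1 above and convexity of a disc |
| Population bound | A population surrogate; concentration of two losses; four tail events per dictionary | Concentration of the true loss only; one tail event per dictionary |

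Lemma 1 also applies to bent frontiers, where it gives a bound that is not in (1). Write $x_+=\max\{x,0\}$.

**Theorem 2** (Sharper certificate)**.** *For every feasible dictionary and every request, $s_n^2-t_n^2\le r_n^2-(r_n-\delta)_+^2$. Consequently,*

$$\varepsilon_{\rm sur}\le\min\{2\bar r\delta,\ L_{\rm full}\}\qquad\text{and}\qquad L_{\rm true}(\mathcal D^{\rm DP})\le2\min_{\mathcal H_k}L_{\rm true}.$$

This certificate is also computable in $O(MN)$ time, and it stays bounded as the spacing constraint is relaxed. The proof is in Appendix A.

## 6 CONCLUSION

The guarantees of (1) rest on two facts about order. An anchor lies in the box of its segment, which gives the certificate. A deployed end of that segment lies between the anchor and the nearest deployed codec, which gives exactness on a line and a factor of two in general. The remaining steps are a shortest-path recurrence and a union bound.

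## AI use statement

This note, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

## A THE SHARPER CERTIFICATE

The identity used below is the parallelogram form of the classical British flag theorem.

*Proof of Theorem 2.* Place the origin at $Q_n$. Let $b\in\mathcal D$ attain $t_n$, and take $m$ from Lemma 1. Write $A=P_{a(n)}$, $E=P_m$ and $T=P_b$, and complete the parallelogram with $F=A+T-E$.

By equation 1, $E\in\mathrm{Box}(a(n),b)$, so $\langle E-A,T-E\rangle\ge0$. Expanding the squares gives

$$\|E\|^2+\|F\|^2=\|A\|^2+\|T\|^2-2\langle E-A,T-E\rangle\le r_n^2+t_n^2.$$

Both $A$ and $E$ lie in the box of the request's segment, so $\|F-T\|=\|A-E\|\le\delta$. Hence $\|F\|\ge(t_n-\delta)_+\ge(r_n-\delta)_+$. Since $s_n\le\|E\|$, the per-request bound follows.

That bound equals $2r_n\delta-\delta^2$ when $r_n\ge\delta$, and $r_n^2$ otherwise. It is therefore at most both $2r_n\delta$ and $r_n^2$, and averaging gives the bound on $\varepsilon_{\rm sur}$. Finally, equations 6 and 5 give

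$$L_{\rm true}(\mathcal D^{\rm DP})\le\min_{\mathcal H_k}L_{\rm true}+L_{\rm full}\le2\min_{\mathcal H_k}L_{\rm true}.\qquad\square$$

**Remark 2** (Tightness of the surrogate gap)**.** Take one request at the origin, $k=2$, $\delta_{\min}=1/2$, $\delta=1$, and the frontier

$$(0,1),\quad(x,x),\quad(1,0),\quad(3/2,-1/2),\qquad 1/\sqrt2<x<1.$$

A common translation makes all coordinates positive. The only dictionary is $\{1,2\}$, and it is feasible. The request is anchored at $P_0$ and routed to $P_1$, so $L_{\rm full}=L_{\rm true}=1$ and $L_{\rm anchor}=2x^2$. As $x\to1$, the gap approaches the bound $1$ of Theorem 2, whereas $\mathrm{Cert}=3$. Thus the constant in $\varepsilon_{\rm sur}\le L_{\rm full}$ cannot be lowered. We do not claim that the factor two is tight for the solver's output.
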